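# A Short Proof of Score Approximation for Latent Diffusion Transformers (DiTs)

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the score approximation theorem of Hu, Wu, Song and Liu for latent diffusion transformers. The function to be approximated is a denoiser, and hence the gradient of a smooth, strongly convex function. We approximate it by a composition of maps that each move points in a single direction. A transformer with uniform attention and four hidden units per block computes each of these maps exactly. The proof needs no universality theorem, quantization, contextual mapping, memorization or hardmax limit. It also improves the depth from $O(\epsilon^{-2L})$ to $O(\epsilon^{-2})$, where $L$ is the sequence length, and removes the latent dimension from the Lipschitz bound.

## 1 Introduction

We revisit the score approximation theorem for latent diffusion transformers (DiTs) of Hu, Wu, Song and Liu [HWSL24, Theorem 3.1], on which their estimation results rest. The theorem concerns data on a $d_0$-dimensional subspace. It states that a very narrow transformer approximates the score, with bounds on its depth, weights, output and Lipschitz constant.

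The original proof treats the score as a generic Lipschitz function and follows the universality construction of [YBR+20]. It replaces the target by a piecewise constant function, rounds the input to a grid, labels each grid point with hardmax attention, and memorizes one output per label. It then converts the hardmax and the discontinuous activations into standard layers. Later constructions shorten the labeling step or use extra embedding coordinates, which this network class does not have.

> **Question 1.** Can the theorem be proved directly, with all of its bounds and without widening the network?

It can, because the target is not generic. It is a monotone diffeomorphism, so the input can be moved to the output in small steps without storing anything on the side.

**Contributions.**

- **A Direct Proof.** We answer Question 1 with three elementary lemmas. They use calculus, Fourier series and row operations, and import no approximation theorem.
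- **Sharper Bounds.** The same argument gives depth $O(\epsilon^{-2})$, weights $O(\sqrt{\log(1/\epsilon)})$, and global Lipschitz constant $2(1+L_{s_+})$ (Theorem 3.1). One set of weights serves all times, up to scalar gates.

**Organization.** Section 2 fixes the setting, Section 3 states the theorem, and Section 4 concludes. Appendix A credits earlier work. Appendix B contains the complete proof. Appendix C justifies two conventions.

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathbb B_R$ for the closed ball of radius $R$ about the origin, and $\mathrm{Lip}$ for the Lipschitz constant. The map $\mathrm{clip}_r(u)=\max(-r,\min(r,u))$ acts entrywise. Constants $C$ may change from line to line. They may depend on $d,L,T_0,T$ and the latent distribution, but never on $\epsilon$, $t$ or the ambient dimension $D$.

## 2 Background

### 2.1 Score Decomposition in Linear Latent Space

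Fix $0<T_0<T$, and put $\beta=\beta(t)=e^{-t/2}$ and $\sigma=\sigma(t)=1-e^{-t}$. Given data $x_0\in\mathbb R^D$, the noisy sample $x_t$ has conditional law $N(\beta x_0,\sigma I_D)$. Its marginal law is $P_t$, with density $p_t$. The assumptions are those of [CHZW23, HWSL24].

**Assumption 2.1 (Linear Latent Space).** We have $x_0=Bh$, where $B\in\mathbb R^{D\times d_0}$ has orthonormal columns and $h$ has a density $p_h$.

Thus $Y:=B^\top x_t=\beta h+\sqrt\sigma\,\xi$, with $\xi$ standard Gaussian and independent of $h$. Let $p_t^h$ be the density of $Y$, so that $p_0^h=p_h$.

**Assumption 2.2 (Tails).** The density $p_h$ is positive and $C^2$. For some $A_0,A_1,A_2>0$, it satisfies $p_h(h)\le(2\pi)^{-d_0/2}A_1e^{-A_2|h|^2/2}$ whenever $|h|\ge A_0$.

**Assumption 2.3 (Lipschitz Score).** For every $t\in[0,T]$, the map $\nabla\log p_t^h$ is $L_{s_+}$-Lipschitz.

The component of $x_t$ orthogonal to the range of $B$ is Gaussian and independent of $Y$. Hence $p_t(x)\propto p_t^h(B^\top x)\exp(-|x-BB^\top x|^2/2\sigma)$, and

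$$
\nabla\log p_t(x)=\frac{B\,q_t(B^\top x)-x}{\sigma},\qquad q_t(y):=y+\sigma\nabla\log p_t^h(y).\tag{2.1}
$$

We call $q_t$ the *denoiser* and set $\Lambda:=1+L_{s_+}$.

### 2.2 Score Network and Transformers

Let $d_0=dL$ with $d\ge2$ and $L\ge1$; in [HWSL24], $d\ge4$. The reshape layer only rearranges coordinates, so we identify $\mathbb R^{d_0}$ with $\mathbb R^{d\times L}$. A *block* is a map $\mathrm{FF}\circ\mathrm{Attn}$ with

$$
\begin{aligned}
\mathrm{Attn}(X)&=X+\sum_{i=1}^2W_O^iW_V^iX\,\mathrm{Softmax}\big((W_K^iX)^\top W_Q^iX\big),\\
\mathrm{FF}(X)&=X+W_2\,\mathrm{ReLU}(W_1X+b_1\mathbf 1^\top)+b_2\mathbf 1^\top .
\end{aligned}
$$

Here $W_K^i,W_Q^i,W_V^i,(W_O^i)^\top\in\mathbb R^{1\times d}$ and $W_1,W_2^\top\in\mathbb R^{4\times d}$.

**Definition 2.1 (DiT Score Network Class).** A transformer $f\in\mathcal T_p^{2,1,4}$ consists of $K$ blocks and one additive positional encoding $E$. Its size is measured as follows.

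- $C_{\mathcal T}$ bounds $\sup_X\|f(X)\|_2$, and $L_{\mathcal T}$ bounds $\mathrm{Lip}(f)$ on all of $\mathbb R^{d\times L}$.
- $C_{OV}$, $C_{KQ}$ and $C_F$ bound the spectral norms of $(W_O^iW_V^i)^\top$, of $(W_K^i)^\top W_Q^i$, and of $W_1,W_2$. A superscript $2,\infty$ indicates the corresponding bound on the largest column norm.
- $C_E$ bounds $\|E^\top\|_{2,\infty}$.

The class $\mathcal S_{\mathcal T_p^{2,1,4}}$ consists of the maps $s_W(x,t)=(W_Bf_t(W_B^\top x)-x)/\sigma(t)$, where $W_B$ has orthonormal columns and $f_t\in\mathcal T_p^{2,1,4}$.

Two points need a convention. On both we allow ourselves no more than the proof in [HWSL24] does.

- **(C1) Time.** That paper lets $t$ enter through scales and shifts, and its proof picks a transformer for each $t$. We share all parameters across times, except that each $W_2$ may be multiplied by a scalar *gate* that is continuous in $t$, as in [PX23]. Our weight bounds include the gates.
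- **(C2) Position.** We use that paper's encoding $E_{aj}=j-1$. As in its construction [HWSL24, Appendices E.2.2 and F.1.2], we add $E$ after the initial feed-forward layers that rescale the input.

The theorem would be false with no time dependence, or with a bounded $E$ added to the unscaled input as in the example [HWSL24, (2.8)]. Appendix C proves this.

## 3 Score Approximation of DiT

**Theorem 3.1 (Score Approximation).** Suppose Assumptions 2.1–2.3 hold, and let $\epsilon\in(0,1)$. There is $s_W\in\mathcal S_{\mathcal T_p^{2,1,4}}$ such that

$$
\|s_W(\cdot,t)-\nabla\log p_t\|_{L^2(P_t)}\le\epsilon/\sigma(t)\qquad\text{for all }t\in[T_0,T].
$$

Its hyperparameters satisfy

$$
\begin{gathered}
K\le C\epsilon^{-2},\qquad L_{\mathcal T}\le2\Lambda,\qquad C_{\mathcal T}\le c_A\sqrt{d_0\,(d_0+\log(\Lambda/\epsilon))},\qquad C_E\le L^{3/2},\\
C_{KQ}=C_{KQ}^{2,\infty}=0,\qquad C_{OV},\,C_{OV}^{2,\infty}\le C,\qquad C_F,\,C_F^{2,\infty}\le C\sqrt{\log(2/\epsilon)},
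\end{gathered}
$$

where $c_A$ depends only on $A_0,A_1,A_2$.

*Proof Sketch.* By (2.1), it suffices to approximate $q_t$. Its Jacobian is a rescaled posterior covariance, so it is symmetric and positive definite (Lemma B.1). We travel in a straight line from the identity to a rescaled $q_t$. The velocity field is a gradient, so each of its Fourier modes has the form $w\,\varphi(w\cdot z)$. We apply the modes one after another (Lemma B.2). In suitable linear coordinates, each such move changes a single entry by an increasing function of that entry, and transformer blocks compute this exactly (Lemma B.3). Clipping handles the tails. Appendix B gives the full proof.

**Remark 3.1 (Recovering the Original Statement).** Theorem 3.1 of [HWSL24] asserts error $\epsilon\sqrt{d_0}/\sigma(t)$, weight bounds $(1/\epsilon)^{O(1)}$, and

$$
\begin{gathered}
K=O(\epsilon^{-2L}),\qquad L_{\mathcal T}=O(d_0L_{s_+}),\qquad C_E=O(L^{3/2}),\\
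C_{\mathcal T}=O\Big(d_0L_{s_+}\sqrt{d_0\log(d_0/T_0)+\log(1/\epsilon)}\Big).
\end{gathered}
$$

There $T_0\le1$ is a small stopping time, $1+L_{s_+}$ is absorbed into $O(L_{s_+})$, and the depth and weight bounds display only the dependence on $\epsilon$. Each of these bounds follows from ours. For $C_{\mathcal T}$, use $d_0+\log(\Lambda/\epsilon)\le\Lambda(d_0+\log(1/\epsilon))$. The network for $\epsilon=1/2$ also serves every $\epsilon\ge1$.

**Remark 3.2 (Comparing with Existing Works).** Two of the bounds are delicate for grid constructions. First, the Lipschitz estimate in [HWSL24, Appendix F.1.2] carries an additive term $2\epsilon$, so it does not control nearby inputs. Second, the depth count there uses cells of width $\epsilon^{2/d}$, whereas piecewise constant approximation of a Lipschitz function generally needs width of order $\epsilon$. Our proof establishes both bounds without these steps.

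## 4 Discussion and Concluding Remarks

The narrowness of the class is an obstacle for arbitrary targets, but not for denoisers. Monotonicity lets the network work in place, and Gaussian smoothing makes the exponent of the depth independent of the dimension. Attention is needed only to sum a row.

**Limitations.** The constant in the depth bound depends on $d_0,T_0,T$ and the latent distribution. We have optimized neither this constant nor the exponent. Like [HWSL24], we do not count the cost of computing the time modulation. We do not address that paper's estimation or computational results.

## References

- [ADTK23] S. Alberti, N. Dern, L. Thesing, G. Kutyniok. Sumformer: Universal approximation for efficient transformers. arXiv:2307.02301.
- [Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- [BEL18] P. Bartlett, S. Evans, P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012.
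- [CHZW23] M. Chen, K. Huang, T. Zhao, M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*, 2023.
- [CP23] S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 2023.
- [dF26] F. de Feo. Approximation theory for transformers. arXiv:2612.28866.
- [DLJC22] Y. Duan, L. Li, G. Ji, Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. arXiv:2209.10909.
- [DPS23] A. Dytso, H. V. Poor, S. Shamai. Conditional mean estimation in Gaussian noise: A meta derivative identity with applications. *IEEE Trans. Inf. Theory*, 2023.
- [Efr11] B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.
- [FMS26] T. Furuya, D. Murari, C.-B. Schönlieb. Approximation theory for Lipschitz continuous transformers. arXiv:2602.15503.
- [GJ26] Y. Gao, Y. Jiao. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.
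- [HJLY26] X. He, Y. Jiao, X. Lu, J. Z. Yang. Approximation error upper and lower bounds for Hölder class with transformers. arXiv:2605.07463.
- [HWL+24] J. Y.-C. Hu, W. Wu, Y.-C. Lee, Y.-C. Huang, M. Chen, H. Liu. On statistical rates of conditional diffusion transformers: Approximation, estimation and minimax optimality. arXiv:2411.17522.
- [HWSL24] J. Y.-C. Hu, W. Wu, Z. Song, H. Liu. On statistical rates and provably efficient criteria of latent diffusion transformers (DiTs). *NeurIPS*, 2024. arXiv:2407.01079.
- [JLWY24] Y. Jiao, Y. Lai, Y. Wang, B. Yan. Convergence analysis of flow matching in latent space with transformers. arXiv:2404.02538.
- [KS24] T. Kajitsuka, I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.
- [LJ18] H. Lin, S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. *NeurIPS*, 2018.
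- [LLS23] Q. Li, T. Lin, Z. Shen. Deep learning via dynamical systems: An approximation perspective. *J. Eur. Math. Soc.*, 2023.
- [McC97] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- [PX23] W. Peebles, S. Xie. Scalable diffusion models with transformers. *ICCV*, 2023.
- [YBR+20] C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

# Appendix

## A Related Works

**Universality of Transformers.** The closest successors of the original proof are [HWL+24] and [HJLY26]. Both use the one-layer contextual mapping of [KS24], and both keep the grid and the memorization step. For general Lipschitz targets, [HJLY26] obtains depth $O(\epsilon^{-d_0})$ and a lower bound $\Omega(\epsilon^{-d_0/4})$. De Feo [dF26] avoids grids by realizing shallow networks exactly, with embedding dimension larger than $2d$. Lipschitz control for other transformer architectures appears in [JLWY24, FMS26]. We borrow the separation of columns by $E$ from [YBR+20]. Summing tokens by attention is a known device; see [ADTK23].

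**Approximation by Flows.** Bartlett, Evans and Long [BEL18] factor smooth bi-Lipschitz maps into near-identity maps. Flows and splitting are used to approximate without extra width in [LLS23, DLJC22]. Building one-dimensional maps one kink at a time also belongs to this line of work; see [LJ18] as well. Our straight path is McCann's displacement interpolation [McC97], and passing from Fourier modes to ridge functions follows Barron [Bar93].

**Theories of Diffusion Models.** The decomposition (2.1) and the truncation strategy come from [CHZW23]. Lemma B.1 combines Tweedie's formula [Efr11], its extension to cumulants [DPS23], and the Cramér–Rao bound, used as in [CP23]. Gao and Jiao [GJ26] exploit smoothness of the denoiser for ReLU networks.

What we add is the use of the denoiser's gradient structure to avoid universality, together with an exact realization of the resulting maps inside $\mathcal T_p^{2,1,4}$.

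## B Proof of Theorem 3.1

### B.1 Auxiliary Lemmas

**Lemma B.1 (Regularity of the Denoiser).** For $t\in[T_0,T]$, we have $q_t(y)=\mathbb E[\beta h\mid Y=y]$. The Jacobian $Dq_t$ is symmetric and, uniformly in $t$ and $y$,

$$
e^{-T}\Lambda^{-1}I\preceq Dq_t(y)\preceq\Lambda I,\qquad |D^kq_t(y)|\le C_k\quad(k\ge1).
$$

*Proof.* The Gaussian convolution $p_t^h(y)$ is positive and smooth in $(t,y)$ for $t>0$, so $q_t(y)$ is smooth in $(t,y)$. Symmetry and the upper bound follow from $Dq_t=I+\sigma\nabla^2\log p_t^h$.

Given $Y=y$, the vector $u=\beta h$ has density proportional to $e^{-U}$, where $U(u)=|y-u|^2/2\sigma-\log p_h(u/\beta)$. Write $\mathbb E_y$ for the corresponding expectation, and put $\Psi(y)=\log p_t^h(y)+|y|^2/2\sigma$. Then $q_t=\sigma\nabla\Psi$, and expanding the square gives

$$
\log\mathbb E_y\,e^{\zeta\cdot u}=\Psi(y+\sigma\zeta)-\Psi(y).\tag{B.1}
$$

So $u$ has conditional mean $q_t(y)$, covariance $\sigma Dq_t(y)$, and $(k+1)$-st cumulant $\sigma^kD^kq_t(y)$.

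The Hessian of (B.1) in $\zeta$ is at most $\Lambda I$. By Taylor's theorem, $\mathbb E_y\,e^{\zeta\cdot(u-q_t(y))}\le e^{\Lambda|\zeta|^2/2}$. The central moments of each order are therefore bounded uniformly in $t$ and $y$. Cumulants of order at least two are polynomials in these moments, and $\sigma\ge\sigma(T_0)$. This bounds $D^kq_t$.

For the lower bound, fix a unit vector $w$. Assumption 2.3 at time $0$ gives $\|\nabla^2U\|_2\le1/\sigma+L_{s_+}/\beta^2\le e^T\Lambda/\sigma$. Since $\nabla U$ grows at most linearly and $e^{-U}$ has Gaussian decay, integration by parts gives

$$
\mathbb E_y\big[w\cdot(u-q_t(y))\,\partial_wU\big]=1,\qquad \mathbb E_y(\partial_wU)^2=\mathbb E_y\,\partial_w^2U\le e^T\Lambda/\sigma .
$$

By Cauchy–Schwarz, $1\le\sigma\,w^\top Dq_t(y)\,w\cdot e^T\Lambda/\sigma$. ∎

**Definition B.1 (Ridge Map).** For an integer $N\ge1$, an *$N$-ridge map* is a map $z\mapsto z+w\,\psi(w\cdot z)$ with $|w|=1$. Its *profile* $\psi:\mathbb R\to\mathbb R$ is affine between consecutive points of $N^{-2}\mathbb Z$ and satisfies $\sup|\psi|\le\frac12$ and $\mathrm{Lip}(\psi)\le\frac12$.

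Given a radius $r\ge1$, we normalize the denoiser by setting

$$
\rho=\sqrt{d_0}\,r+\max_{t\in[T_0,T]}|q_t(0)|,\qquad Z=[-r/\rho,\,r/\rho]^{d_0},\qquad F_t(z)=\frac{q_t(\rho z)}{\Lambda\rho}.\tag{B.2}
$$

By Lemma B.1, $e^{-T}\Lambda^{-2}I\preceq DF_t\preceq I$, and both $Z$ and $F_t(Z)$ lie in $\mathbb B_1$. We write $a\lesssim b$ for $a\le C\rho^Cb$, with $C$ independent of $r$ and $N$.

**Lemma B.2 (Factorization into Ridge Maps).** There is $\Theta$ with $2\le\Theta\lesssim1$ such that the following holds. For every integer $N\ge\Theta$ and every $t\in[T_0,T]$, some composition $H_t$ of at most $CN^5$ $N$-ridge maps satisfies

$$
\sup_Z|H_t-F_t|\le\Theta N^{-4},\qquad \mathrm{Lip}(H_t|_Z)\le2 .
$$

Every partial composition maps $Z$ into $\mathbb B_3$. The sequence of directions does not depend on $t$, and the values of the profiles are continuous in $t$.

*Proof.* Write $F=F_t$ and $\tau=N^{-4}$.

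**Step 1. Follow a straight path.** For $s\in[0,1]$, let $\Phi_s=(1-s)\,\mathrm{Id}+sF$. This is the gradient of a smooth, strongly convex function, so it is a diffeomorphism of $\mathbb R^{d_0}$. It maps $Z$ into $\mathbb B_1$. For $s\le1-\tau$, put $v_s=(F-\mathrm{Id})\circ\Phi_s^{-1}$, so that

$$
\Phi_{s+\tau}=(\mathrm{Id}+\tau v_s)\circ\Phi_s.\tag{B.3}
$$

With $J=DF\circ\Phi_s^{-1}$, we have $Dv_s=(J-I)((1-s)I+sJ)^{-1}$. This matrix is symmetric, so $v_s=\nabla V_s$ for a potential with $V_s(0)=0$. The eigenvalues of $I+\tau Dv_s$ are

$$
\frac{1-(s+\tau)(1-\lambda)}{1-s(1-\lambda)}\in(0,1],
$$

where $\lambda\in(0,1]$ runs over the eigenvalues of $J$. Hence $\mathrm{Id}+\tau v_s$ is $1$-Lipschitz.

The derivatives of $F$ of each fixed positive order are $\lesssim1$, and $\|(D\Phi_s)^{-1}\|_2\le C$. By the chain rule, the derivatives of $v_s$ of each fixed positive order are also $\lesssim1$. Since $v_s(\Phi_s(0))=F(0)$, we have $|v_s|,|V_s|\lesssim1$ on $\mathbb B_3$. All these bounds are uniform in $s$ and $t$.

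**Step 2. Expand the velocity.** Fix a smooth cutoff $\chi$ that equals $1$ on $\mathbb B_2$ and is supported in $\mathbb B_3\subset(-\pi,\pi)^{d_0}$. On this cube, write

$$
\chi V_s=\sum_{\omega\in\mathbb Z^{d_0}}\big(a_\omega\cos(\omega\cdot z)+b_\omega\sin(\omega\cdot z)\big).
$$

For $\omega\ne0$, integrating by parts $5d_0+3$ times gives $\gamma_\omega:=|\omega|^3(|a_\omega|+|b_\omega|)\lesssim|\omega|^{-5d_0}$. Differentiating the series gives $v_s=\sum_{\omega\ne0}g_\omega$ on $\mathbb B_2$, where

$$
g_\omega(z)=w_\omega\varphi_\omega(w_\omega\cdot z),\qquad w_\omega=\frac{\omega}{|\omega|},\qquad \varphi_\omega(u)=|\omega|\big(b_\omega\cos(|\omega|u)-a_\omega\sin(|\omega|u)\big).
$$

The functions $\varphi_\omega,\varphi_\omega',\varphi_\omega''$ are bounded by $\gamma_\omega$, and $\Gamma:=\sum_{\omega\neq0}\gamma_\omega\lesssim1$. We take $\Theta\ge2\sup_{s,t}\Gamma$, so that $\tau\Gamma\le\frac12$.

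Keep the modes with $0<|\omega|\le N^{1/d_0}$ and number them $1,\dots,m$, where $m\le CN$. The discarded modes have $\sum\gamma_\omega\lesssim N^{-4}=\tau$. Define $\hat g_j$ by replacing $\varphi_j$ in $g_j$ with its linear interpolant on $N^{-2}\mathbb Z$. The mesh is $\sqrt\tau$, so

$$
\sup|\hat g_j-g_j|\le\gamma_j\tau,\qquad \mathrm{Lip}(\hat g_j-g_j)\le\gamma_j\sqrt\tau,\qquad \sup|\hat g_j|,\ \mathrm{Lip}(\hat g_j)\le\gamma_j .
$$

Each $\mathrm{Id}+\tau\hat g_j$ is thus an $N$-ridge map. Its direction is independent of $t$. Its profile is continuous in $t$, because $V_s$, and hence each Fourier coefficient, is.

**Step 3. Apply the modes one at a time.** Let $G^0=\mathrm{Id}$, $G^j=(\mathrm{Id}+\tau\hat g_j)\circ G^{j-1}$ and $G_s=G^m$. By induction,

$$
\sup|G^j-\mathrm{Id}|\le\tau\Gamma,\qquad \mathrm{Lip}(G^j-\mathrm{Id})\le\prod_{k\le j}(1+\tau\gamma_k)-1\le2\tau\Gamma .
$$

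On $\mathbb B_2$, the remainder $R_s:=G_s-(\mathrm{Id}+\tau v_s)$ equals

$$
\tau\sum_{j\le m}(\hat g_j-g_j)\circ G^{j-1}+\tau\sum_{j\le m}\big(g_j\circ G^{j-1}-g_j\big)-\tau\sum_{\text{discarded}}g_\omega .
$$

We bound the three terms.

- The first has supremum at most $\Gamma\tau^2$ and Lipschitz constant at most $2\Gamma\tau^{3/2}$.
- The second has supremum at most $\Gamma^2\tau^2$ and Lipschitz constant at most $3\Gamma^2\tau^2$. For the latter, use $D(g\circ G-g)=(Dg\circ G)(DG-I)+(Dg\circ G-Dg)$, valid almost everywhere.
- The third has supremum and Lipschitz constant $\lesssim\tau^2$.

After enlarging $\Theta\lesssim1$, we therefore have

$$
\sup_{\mathbb B_2}|R_s|\le\Theta\tau^2,\qquad \mathrm{Lip}(R_s|_{\mathbb B_2})\le\Theta\tau^{3/2}.\tag{B.4}
$$

**Step 4. Add up the errors.** Let $H_t=G_{1-\tau}\circ\cdots\circ G_\tau\circ G_0$, a composition of $mN^4\le CN^5$ ridge maps. For $z\in Z$, let $z_k$ be its image under the first $k$ maps $G_s$. We claim that

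$$
|z_k-\Phi_{k\tau}(z)|\le k\,\Theta\tau^2\qquad(0\le k\le1/\tau).
$$

This is trivial for $k=0$. If it holds for $k$, then $z_k\in\mathbb B_2$, because $\Theta\tau\le1$. The case $k+1$ then follows from (B.3), (B.4) and the $1$-Lipschitz property of $\mathrm{Id}+\tau v_{k\tau}$. Taking $k=1/\tau$ gives the error bound.

Since every $z_k$ lies in $\mathbb B_2$, we also get

$$
\mathrm{Lip}(H_t|_Z)\le(1+\Theta\tau^{3/2})^{1/\tau}\le e^{\Theta/N^2}\le e^{1/2}<2 .
$$

Finally, points move by at most $\tau\Gamma\le\frac12$ within each $G_s$, so all intermediate points lie in $\mathbb B_3$. ∎

**Lemma B.3 (Exact Realization of Ridge Maps).** There is $\kappa>0$, depending only on $d_0$, with the following properties.

1. For each $N$-ridge map $G$, some composition of at most $CN^2$ blocks sends $E+z/\kappa$ to $E+G(z)/\kappa$ for all $z\in\mathbb B_3$. The profile enters only through gates, which are continuous functions of finitely many of its values.
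2. Some composition of at most $d_0$ blocks sends $E+z/\kappa$ to $z/\kappa$ for all $z\in\mathbb B_3$.

All these blocks have $W_K^i=W_Q^i=0$ and weights bounded by $C$.

*Proof.* We build $G(z)=z+w\,\psi(w\cdot z)$ from two operations on $z\in\mathbb R^{d\times L}$.

- **(O1)** For one entry $i$, do $z_i\leftarrow z_i+c\,\eta(z_i)$. Here $\eta(u)$ is $1$, $u$, or $\mathrm{ReLU}(u-\theta)$ with $|\theta|\le3$.
- **(O2)** For rows $a\ne b$, add $c$ times the sum of row $b$ to every entry of row $a$.

**Step 1. Shears.** We first obtain $z_i\leftarrow z_i+cz_{i'}$ for any entries $i\ne i'$.

Suppose $i$ is in row $a$ and $i'$ is in row $b\ne a$. Let $\mathbf 1_a\in\mathbb R^{d_0}$ be the indicator of row $a$, so that (O2) is the matrix $I+c\,\mathbf 1_a\mathbf 1_b^\top$. Operation (O1) can flip the sign of an entry. Conjugating (O2) by the flip of $z_i$ replaces $\mathbf 1_a$ with $\mathbf 1_a^-=\mathbf 1_a-2e_i$. Conjugating by the flip of $z_{i'}$ replaces $\mathbf 1_b$ with $\mathbf 1_b^-=\mathbf 1_b-2e_{i'}$. All four resulting maps read only row $b$ and write only row $a$, so their increments add under composition. Since

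$$
(\mathbf 1_a-\mathbf 1_a^-)(\mathbf 1_b-\mathbf 1_b^-)^\top=4\,e_ie_{i'}^\top ,
$$

composing them with coefficients $\pm c/4$ gives the shear.

If $i$ and $i'$ share a row, pick an entry $o$ in another row and do, in order,

$$
z_o\leftarrow z_o+z_{i'},\qquad z_i\leftarrow z_i+cz_o,\qquad z_o\leftarrow z_o-z_{i'},\qquad z_i\leftarrow z_i-cz_o .
$$

**Step 2. Reduction to one entry.** Choose $i$ with $|w_i|\ge d_0^{-1/2}$. Let $S$ be the linear map that first does $z_i\leftarrow w\cdot z$, and then $z_{i'}\leftarrow z_{i'}-w_{i'}z_i$ for every $i'\ne i$. Both $S$ and $S^{-1}$ consist of one scaling (O1) and $2(d_0-1)$ shears, with coefficients bounded in terms of $d_0$. We have $(Sz)_i=w\cdot z$ and $Sw=e_i$. Hence $S\circ G\circ S^{-1}$ is the update $z_i\leftarrow z_i+\psi(z_i)$, which we need only for $|z_i|\le3$.

**Step 3. One kink at a time.** Let $\theta_l=-3+l/N^2$. For $0\le l<6N^2$, let $m_l\in[\frac12,\frac32]$ be the slope of $u+\psi(u)$ on $[\theta_l,\theta_{l+1}]$, and put $m_{-1}=1$. Apply the updates

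$$
u\leftarrow u+(m_l/m_{l-1}-1)\,\mathrm{ReLU}(u-\theta_l)
$$

in decreasing order of $l$. The $l$-th update fixes $(-\infty,\theta_l]$ and maps $(\theta_l,\infty)$ to itself. So exactly the updates $k\le l$ are active on a point of $(\theta_l,\theta_{l+1})$, and the composition has slope $\prod_{k=0}^l m_k/m_{k-1}=m_l$ there. It also fixes $-3$. Adding the constant $\psi(-3)$ therefore yields $u+\psi(u)$ on $[-3,3]$. Each partial composition of the kink updates fixes $-3$ and has slopes in $(0,3]$, so its values stay in $[-3,15]$.

We have now written $G$ on $\mathbb B_3$ as at most $CN^2$ operations. Their coefficients, and all intermediate entries, are bounded by some $M\ge16$ depending only on $d_0$. The profile affects only the coefficients $c$ in Step 3. Set $\kappa=3M$.

**Step 4. One block per operation.** Let $X=E+z/\kappa$, where all entries of $z$ lie in $[-M,M]$.

For (O2), use one head with $W_K=W_Q=0$, $W_V=e_b^\top$ and $W_O=cL\,e_a$. Every softmax weight is $1/L$, so the head adds

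$$
c\sum_kX_{bk}=\frac{cL(L-1)}2+\frac c\kappa\sum_kz_{bk}
$$

to each entry of row $a$. The bias $b_2$ removes the constant. All other weights are zero.

For (O1) at $i=(a,j)$, set the attention weights to zero. Let $\tilde\eta$ equal $\eta$ on $[-M,M]$, vanish outside $(-2M,2M)$, and interpolate linearly in between. It has compact support and at most four breakpoints, so it is a linear combination of four shifted ReLUs. One feed-forward layer can therefore do

$$
X_{ak}\leftarrow X_{ak}+\frac c\kappa\,\tilde\eta\big(\kappa(X_{ak}-j+1)\big)\qquad\text{for all }k,\tag{B.5}
$$

with $c$ as its gate. The argument of $\tilde\eta$ is $z_{ak}+\kappa(k-j)$, which has modulus at least $2M$ when $k\ne j$. So (B.5) performs (O1). This proves part 1.

For part 2, take $\eta=1$ and $c=-\kappa(j-1)$ in (B.5). This layer subtracts $j-1$ from the entries of row $a$ that lie within $\frac13$ of $j-1$. It fixes those within $\frac13$ of any other integer. Applying it for every row $a$ and every $j\ge2$ removes $E$. ∎

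### B.2 Main Proof of Theorem 3.1

*Proof.* Take $W_B=B$. By (2.1), it suffices to construct $f_t$ with the stated bounds and with $\mathbb E|f_t(Y)-q_t(Y)|^2\le\epsilon^2$.

**Step 1. Choose the radius.** Let $\alpha=\min(A_2,1)/4$. Assumption 2.2 and the Gaussian integral give

$$
\mathbb E\,e^{\alpha|h|^2}\le e^{\alpha A_0^2}+A_1(2/A_2)^{d_0/2},\qquad \mathbb E\,e^{\alpha|\xi|^2}\le2^{d_0/2}.
$$

Let $\Xi$ be either $Y$ or $q_t(Y)$. Then $\mathbb E\,e^{\alpha|\Xi|^2}\le e^{c_1d_0}$, with $c_1$ depending only on $A_0,A_1,A_2$. For $Y$, use $|Y|^2\le|h|^2+|\xi|^2$, which holds because $\beta^2+\sigma=1$. For $q_t(Y)=\mathbb E[\beta h\mid Y]$, use Jensen's inequality. Consequently,

$$
\mathbb E|\Xi-\mathrm{clip}_r\Xi|^2\le\mathbb E\big[|\Xi|^2\mathbf 1_{|\Xi|>r}\big]\le\frac2\alpha\,e^{c_1d_0-\alpha r^2/2}\le\Big(\frac{\epsilon}{4\Lambda}\Big)^2\tag{B.6}
$$

for $r=c_A\sqrt{d_0+\log(\Lambda/\epsilon)}$, with a suitable $c_A\ge1$.

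Define $\rho$ by (B.2), and note that $\rho\le C\sqrt{\log(2/\epsilon)}$. Apply Lemma B.2 with $N=\lceil\Theta(2\Lambda\rho/\epsilon)^{1/4}\rceil$. This gives

$$
|\Lambda\rho\,H_t(y/\rho)-q_t(y)|\le\epsilon/2\qquad\text{for }y\in[-r,r]^{d_0}.\tag{B.7}
$$

**Step 2. Assemble the network.** For $\lambda,\mu>0$,

$$
\mathrm{clip}_\mu(\lambda u)=u+\big[\mathrm{ReLU}(-u)-\mathrm{ReLU}(u)+\mathrm{ReLU}(\lambda u+\mu)-\mathrm{ReLU}(\lambda u-\mu)-\mu\big].
$$

So $d$ blocks, one per row, can scale and clip every entry.

Start with $d$ such blocks that send the input $y$ to $z/\kappa$, where $z=\mathrm{clip}_r(y)/\rho\in Z$. Add $E$. By Lemma B.3, apply the ridge maps of $H_t$ and then remove $E$. Finish with $d$ blocks that scale by $\Lambda\rho\kappa$ and clip at $r$. For every $y\in\mathbb R^{d_0}$, the network computes exactly

$$
f_t(y)=\mathrm{clip}_r\Big(\Lambda\rho\,H_t\big(\mathrm{clip}_r(y)/\rho\big)\Big).\tag{B.8}
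$$

By Lemmas B.2 and B.3, it depends on $t$ only through continuous gates.

**Step 3. Bound the error.** Clipping is $1$-Lipschitz and $q_t$ is $\Lambda$-Lipschitz. So (B.7) gives

$$
|f_t(y)-q_t(y)|\le\frac\epsilon2+\Lambda|y-\mathrm{clip}_ry|+|q_t(y)-\mathrm{clip}_rq_t(y)|.
$$

By (B.6), the $L^2$ norm of the right side at $y=Y$ is at most $\frac\epsilon2+\frac\epsilon4+\frac\epsilon4=\epsilon$.

**Step 4. Read off the hyperparameters.**

- *Depth.* We have $K\le CN^5\cdot N^2+d_0+2d\le C\rho^C\epsilon^{-7/4}\le C\epsilon^{-2}$.
- *Lipschitz constant and output.* Formula (B.8) and Lemma B.2 give $\mathrm{Lip}(f_t)\le2\Lambda$ and $\|f_t(y)\|_2\le|f_t(y)|\le\sqrt{d_0}\,r$.
- *Weights.* All key and query matrices vanish. The other weights are bounded by $C$, except those in the last $d$ feed-forward layers, which are at most $C\rho$. Largest column norms are bounded by spectral norms.
- *Encoding.* Each row of $E$ has norm at most $L^{3/2}$. ∎

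## C Why the Conventions Are Needed

This appendix is not used in the proof of Theorem 3.1.

**Proposition C.1.** Let $L=2$, and let the columns of $h$ be independent with laws $N(0,I_d)$ and $N(0,2I_d)$. Then Assumptions 2.2 and 2.3 hold, but $\sup_{t\in[T_0,T]}\mathbb E|f_t(Y)-q_t(Y)|^2$ is bounded away from zero over each of the following families:

1. maps $f_t$ that do not depend on $t$;
2. maps $f_t(X)=g_t(X+E)$, where $g_t$ is any composition of blocks and $E$ ranges over a fixed bounded set.

*Proof.* The assumptions hold with $L_{s_+}=1$, and $q_t(X)=X\Delta_t$ with $\Delta_t=\mathrm{diag}\big(e^{-t},\,2e^{-t}/(1+e^{-t})\big)$. The density of $Y$ is bounded below on bounded sets. So it suffices to bound the Lebesgue $L^2$ error from below on a fixed ball.

For family 1, the maps $q_{T_0}$ and $q_T$ are at positive distance in $L^2(\mathbb B_1)$, so no single map is close to both.

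For family 2, let $P$ swap the two columns, and put $X'=(X+E)P-E$. Blocks commute with column permutations, so $f_t(X')=f_t(X)P$. The error $e=f_t-q_t$ therefore satisfies

$$
e(X)P-e(X')=X(P\Delta_t-\Delta_tP)+(EP-E)\Delta_t .
$$

The linear term on the right is nonzero, independent of $E$, and orthogonal to constants in $L^2(\mathbb B_1)$. So the left side has $L^2(\mathbb B_1)$ norm at least a fixed positive constant. The map $X\mapsto X'$ is an isometry that sends $\mathbb B_1$ into $\mathbb B_{1+2|E|}$. Hence the $L^2$ norm of $e$ on that ball is at least half of this constant. ∎
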